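\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ff}{\varphi}
\newcommand{\ee}{\varepsilon}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Free convolution: case of two indefinite factors]{Existence of the
multiplicative free convolution: the case of two indefinite factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $x$ and $y$ be free, bounded, nonconstant selfadjoint random variables. This note asks
when the moments of $xy$ are those of a probability measure on $\RR$. It suffices that the
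two $S$-transforms are never non-real at the same point of $(-1,0)$, which happens exactly
when $xy$ has real spectrum. We show that this condition is also necessary, unless both
means vanish or two things happen together: the $S$-transforms leave the real axis at a
common point, and one of the distributions has a positive analytic density on some interval.
This settles the question for two finitely supported distributions, for a centered
semicircular factor against any other, and for any pair after a generic shift. The
exceptional case does occur. We decide it for shifted semicircular elements, but not in
general.
\end{abstract}
\maketitle

\section{Introduction}

Let $x$ and $y$ be free selfadjoint random variables with distributions $\mu$ and $\nu$. If
one of them is positive, the moments of $xy$ are those of a probability measure on $\RR$,
Voiculescu's multiplicative free convolution $\mu\boxtimes\nu$ \cite{V}. Raj Rao and Speicher
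\cite{RS} showed that the $S$-transform still computes this measure when the other factor has
mean zero. They remarked that without a positive factor there will in general be no such
measure, but that there is one, namely $\delta_0$, whenever both means vanish. This suggests
a question: for which pairs does $\mu\boxtimes\nu$ exist?

The analytic theory has since been extended to symmetric $\mu$ by Arizmendi and P\'erez-Abreu
\cite{AP} and to arbitrary $\mu$ by Arizmendi, Hasebe and Kitagawa \cite{AHK}, always with
$\nu$ on the positive half-line. For two indefinite factors, work has concentrated on the
complex spectrum; see \cite{HL,BL} for rigorous methods and \cite{GJJN,FR,BP} for computations
in the physics literature. Complex spectrum does not by itself rule out a real measure with
the same moments. For example, if $s_1,s_2$ are free standard semicircular elements, then
$2s_1+is_2$ has the moments of a semicircle law, while its spectrum fills an ellipse.

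For bounded nonconstant variables we show that the answer is governed by the set
$I_\mu\subset(-1,0)$ on which the $S$-transform of $\mu$ is not real. If $I_\mu$ and $I_\nu$
are disjoint, then $\mu\boxtimes\nu$ exists, and this can happen with two indefinite factors.
Our main work is the converse. If the sets meet and one mean is nonzero, existence forces both
a coincidence between boundary points of the two sets and the analyticity of one of the
densities on an interval. Such exceptions exist. We will see that
$(m+s_1)(m'+s_2)$ has the moments of a probability measure on $\RR$ exactly when
$$\max(|m|,|m'|)\ge2,\qquad\text{or}\qquad m=m'=0,\qquad\text{or}\qquad m^2=m'^2\ge 27/8 .$$
We do not classify the exceptional pairs in general.

\section{Main result: at most one $S$-transform is non-real}

Throughout, $x$ and $y$ are free nonconstant selfadjoint elements of a von Neumann algebra
with a faithful normal tracial state $\ff$, and $\mu,\nu$ are their distributions. We say that
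\emph{$\mu\boxtimes\nu$ exists} if the numbers $\ff((xy)^n)$ are the moments of a probability
measure on $\RR$. That measure is then compactly supported and unique.

Recall that $S_\mu(z)=\chi(z)(1+z)/z$, where $\chi$ is an inverse of
$$\psi_\mu(w)=\int\frac{tw}{1-tw}\,d\mu(t).$$
For mean zero, \cite{RS} provides two inverses, given by series in $\sqrt z$. For small
negative $z$ they are non-real and conjugate to each other. We record all the places where
such a pair occurs.

\begin{definition}
$I_\mu$ is the set of $z\in(-1,0)$ for which $\psi_\mu(w)=z$ has a non-real solution $w$.
It is open, and we put $J_\mu:=\{s>0: -s/(1+s)\in I_\mu\}$.
\end{definition}

Let us look at one measure first, dropping the subscript. Let $m$ be its mean, $v>0$ its
variance and $G$ its Cauchy transform. The Nevanlinna representation (see \cite{M}) gives
$$K(\zeta):=\zeta-\frac1{G(\zeta)}=m+\int\frac{d\rho(t)}{\zeta-t},$$
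where $\rho$ is a positive measure of mass $v$ on the convex hull of $\supp\mu$. Conversely,
a holomorphic function on the upper half-plane $\CC^+$ with $\im K\le0$, which near $\infty$
is a real power series in $1/\zeta$, comes from a compactly supported probability measure.
The equation $\psi(1/\zeta)=-s/(1+s)$ is the same as $K(\zeta)=-s\zeta$. Put
$$A(\zeta):=\int\frac{d\rho(t)}{|\zeta-t|^2}\in(0,\infty].$$
The integral for $K$ makes sense wherever $A$ is finite, also on the real axis, and there
\begin{equation}\label{eq:basic}
\begin{gathered}
\im K(\zeta)=-A(\zeta)\im\zeta,\qquad |K(\zeta)-m|^2\le vA(\zeta),\\
|K(\zeta)-K(\zeta')|^2\le|\zeta-\zeta'|^2A(\zeta)A(\zeta').
\end{gathered}
\end{equation}
By Fatou's lemma each set $\{A\le C\}$ is closed, and $K$ is continuous on it. For real $c$ we
have $A(c+i\ee)\uparrow A(c)$ as $\ee\downarrow0$, so $K(c+i\ee)\to K(c)$ if $A(c)<\infty$. If
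$A$ is bounded on a bounded open real interval, integrating it shows that $\rho$ has no mass
there. Finally, computing $\im G$ gives
\begin{equation}\label{eq:L2}
\int\frac{d\mu(t)}{|\zeta-t|^2}=\frac{1+A(\zeta)}{|\zeta-K(\zeta)|^2}\qquad(\zeta\notin\RR).
\end{equation}

The point $a(s)$ in the next proposition is the Denjoy--Wolff point of $-K/s$. Its existence
and continuity are known from \cite{BB05,AHK}. Up to complex conjugation, $T(s):=-sa(s)$ is
the reciprocal of the $S$-transform of \cite{AHK} at $-s/(1+s)$. We prove directly everything
that we use.

\begin{proposition}\label{prop:one}
Let $\mu$ be compactly supported and not a point mass. For each $s>0$ there is exactly one
point $a=a(s)$ with
$$\im a\ge0,\qquad A(a)\le s,\qquad K(a)=-sa .$$

{\rm(1)} The function $a$ is continuous, and $a(s)\notin\RR$ if and only if $s\in J$. In that
case $A(a(s))=s$ and $K(\zeta)/\zeta$ has nonzero derivative at $a(s)$. Thus $a$ is real
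analytic on $J$.

{\rm(2)} The zero set of $a$ is empty or a half-line $[s_*,\infty)$ with $s_*>0$. For all small
$s$, the point $a(s)$ is real if $m\ne0$ and non-real if $m=0$.

{\rm(3)} If $a$ is real in a neighborhood of $s$ and $a(s)\ne0$, then $a(s)\notin\supp\rho$ and
$A(a(s))<s$.

{\rm(4)} Let $a(s_1)\ne0$. If $g$ is holomorphic in a disc about $s_1$, agrees with $a$ on
$(s_1,s_1+\ee)$ and is not real-valued there, then $a=g$ on both sides of $s_1$, near $s_1$.

{\rm(5)} $J$ is empty if and only if $\mu$ is supported in $[0,\infty)$ or in $(-\infty,0]$.
\end{proposition}

\begin{proof}
The map $\zeta\mapsto i\ee-K(\zeta)/s$ sends $\{\im\zeta\ge\ee\}$ continuously into a bounded
part of itself, so it has a fixed point. Taking imaginary parts gives $A<s$ there. By
\eqref{eq:basic} these fixed points stay bounded as $\ee\downarrow0$, and any limit point is
as required. If $a\ne b$ were two such points, then $\int(a-t)^{-1}(b-t)^{-1}d\rho=s$, whence
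$$\int\Bigl|\frac1{\bar a-t}-\frac1{b-t}\Bigr|^2d\rho(t)=A(a)+A(b)-2s\le0 .$$
So $b=\bar a$, which is impossible for distinct points of the closed upper half-plane.

(1) By \eqref{eq:basic},
\begin{equation}\label{eq:size}
|sa(s)+m|\le\sqrt{vs}.
\end{equation}
Continuity follows from this bound and uniqueness. Any non-real solution of $K(a)=-sa$ has
$A(a)=s$, so it is $a(s)$ or its conjugate. At such a point the derivative of $K(\zeta)/\zeta$
is $(K'(a)+s)/a$, and
$\re(K'(a)+s)=2(\im a)^2\int|a-t|^{-4}d\rho>0$.

(2) We have $a(s)=0$ exactly when $A(0)\le s$ and $K(0)=0$. If $m\ne0$, then \eqref{eq:size}
gives $A(a(s))=O(s^2)$ as $s\to0$, so $a(s)$ is real by (1). If $m=0$, then $K(c)/c>0$ for
real $c$ of large modulus. Since $A(a(s))\le s$ forces $|a(s)|\to\infty$ as $s\to0$, the point
$a(s)$ is not real.

(3) Near $s$ the continuous function $a$ has the left inverse $f(\zeta):=-K(\zeta)/\zeta$. So
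its values fill a real neighborhood of $c:=a(s)$, on which $A$ is bounded. Hence
$c\notin\supp\rho$. On this neighborhood $A=-K'$, and $d:=A-f$ satisfies $d\le0$ and
$\zeta f'=d$. If $d(c)=0$, then $d'(c)=0$, hence $f''(c)=0$ and $d''(c)=A''(c)>0$. This
contradicts $d\le0$.

(4) By (1) we may assume that $c:=a(s_1)$ is real. From \eqref{eq:basic} we get
$$|s-s_1|\,|c|\le(s+\sqrt{ss_1})\,|a(s)-c|,$$
so $g'(s_1)\ne0$. Let $h$ be the local inverse of $g$ on a small disc $D$ about $c$. By the
identity theorem $K(\zeta)=-\zeta h(\zeta)$ on $D\cap\CC^+$. For every real $s$ near $s_1$ it
follows that
$$-sa(s)=\lim_{\delta\downarrow0}K(a(s)+i\delta)=-a(s)h(a(s)),$$
that is, $a(s)=g(s)$.

(5) If $\mu$ lives on one half-line, then $\im\psi(w)=\im w\int t|1-tw|^{-2}d\mu\ne0$ for
non-real $w$. Conversely let $J$ be empty. By (2) we may assume $m>0$. By \eqref{eq:size},
every $c<0$ is then of the form $a(s)$. So $c\notin\supp\rho$ by (3), and
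$c-K(c)=(1+s)c\ne0$. Thus $G$ is analytic and real on $(-\infty,0)$, and $\mu$ has no mass
there.
\end{proof}

\begin{definition}
A \emph{threshold} of $\mu$ is a point $z\in(-1,0)\setminus I_\mu$ such that, for some
$\ee>0$, all but countably many points of $(z-\ee,z)$ lie in $I_\mu$. We say that $\mu$ has an
\emph{analytic piece} if its restriction to some nonempty open interval is given by a strictly
positive real analytic density.
\end{definition}

If $I_\mu$ has finitely many components, the thresholds are their nonzero right endpoints. We
can now state the result.

\begin{theorem}\label{thm:main}
Let $x,y$ be free, bounded, nonconstant and selfadjoint, with distributions $\mu,\nu$.

{\rm(1)} The spectrum of $xy$ is real if and only if $I_\mu\cap I_\nu=\emptyset$. In this case
$\mu\boxtimes\nu$ exists, and for every $s>0$ the number $T_{\mu\boxtimes\nu}(s)$ equals
$T_\mu(s)T_\nu(s)$ up to complex conjugation.

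{\rm(2)} Suppose that $I_\mu\cap I_\nu\ne\emptyset$, that $\ff(x)$ and $\ff(y)$ are not both
zero, and that $\mu\boxtimes\nu$ exists. Then both of the following hold:
\begin{itemize}
\item[(a)] $\mu$ and $\nu$ have a common threshold;
\item[(b)] $\mu$ or $\nu$ has an analytic piece.
\end{itemize}
\end{theorem}

We prove (1) here and (2) in the next section. To locate the spectrum we use a factorization
going back to Haagerup \cite{H}, together with the following result of Haagerup and Larsen
\cite[Prop.~4.1]{HL}; compare \cite{BL}. If $X,Y$ are $*$-free and centered, then $XY$ has
spectral radius $r=\|X\|_2\|Y\|_2$. By freeness the powers $(XY)^n$ are orthogonal in $L^2$,
with norms $r^n$. So $\|(\zeta-XY)^{-1}\|_2^2=1/(|\zeta|^2-r^2)$ for $|\zeta|>r$, and therefore
\begin{equation}\label{eq:circle}
\text{the whole circle $|\zeta|=r$ lies in the spectrum of $XY$.}
\end{equation}
If both means vanish, then the spectrum of $xy$ is not real by \eqref{eq:circle}, and $I_\mu$
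meets $I_\nu$ by Proposition~\ref{prop:one}(2). So (1) holds in that case. \emph{For the rest
of the proof we assume that the means $m_\mu,m_\nu$ are not both zero.} Then
$\ff((xy)^2)-\ff(xy)^2=v_\mu m_\nu^2+v_\nu m_\mu^2>0$, so Proposition~\ref{prop:one} applies to
$\mu\boxtimes\nu$ whenever it exists.

We work with the usual subordination equations \cite{B,BB07,AHK}, in reciprocal variables. A
\emph{solution at $\la\ne0$} is a pair $(a,b)$ of nonzero complex numbers such that
$A:=A_\mu(a)$ and $B:=A_\nu(b)$ are finite and
$$K_\mu(a)=\eta a,\qquad K_\nu(b)=\eta b,\qquad\text{where }\eta:=\frac{\la}{ab}.$$
Without a positive factor there is no obvious invariant half-plane for these equations, and we
select a solution by an inequality. Call it \emph{stable} if $AB\le|\eta|^2$, and
\emph{regular} if $AB<|\eta|^2$, $a\notin\supp\rho_\mu$ and $b\notin\supp\rho_\nu$. We write
$p\doteq q$ if $p=q$ or $p=\bar q$. Nonzero numbers $a\doteq a_\mu(s)$ and $b\doteq a_\nu(s)$
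always form a stable solution at $-sab$, with $\eta=-s$.

\begin{proposition}\label{prop:two}
{\rm(1)} A regular solution at $\la$ is the only stable solution at $\la$, and it extends
holomorphically to regular solutions at all nearby points. There is a regular solution for all
large $|\la|$, and for it $\la\eta$ is holomorphic at $\infty$.

{\rm(2)} Let $(a,b)$ be a stable solution at a non-real $\la$. If $\eta\notin\RR$, then it is
regular and
\begin{equation}\label{eq:pick}
-\frac{\im(\la\eta)}{\im\la}=\frac{(A+B)|\eta|^2+2AB\re\eta}{|\eta|^2-AB}>0 .
\end{equation}
If $\eta\in\RR$, then $\eta=-s$ with $s>0$, $a\doteq a_\mu(s)$ and $b\doteq a_\nu(s)$, and the
solution is regular unless $s$ is in the closure of $J_\mu\cap J_\nu$.

{\rm(3)} Let $(a_n,b_n)$ be stable solutions at $\la_n\to\la\in\CC^+$, with $\eta_n$ bounded.
Then a subsequence converges to a stable solution at $\la$.

{\rm(4)} If there is a regular solution at a non-real $\la$, then $\la-xy$ is invertible and
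$\ff((\la-xy)^{-1})=1/(\la-\la\eta)$.
\end{proposition}

\begin{proof}
(1) Write the equations as $K_\mu(a)=\la/b$ and $K_\nu(b)=\la/a$. A second solution $(a',b')$
has $a'\ne a$ and $b'\ne b$. Applying the last inequality of \eqref{eq:basic} to both equations
and multiplying gives $|\eta\eta'|^2\le ABA'B'$, so $(a',b')$ is not stable. The Jacobian of
the equations is $K_\mu'(a)K_\nu'(b)-\eta^2$. It is nonzero because
$|K_\mu'(a)K_\nu'(b)|\le AB$, so the implicit function theorem applies.

Near $\la=\infty$ the same theorem solves $w_1=K_\nu(1/w_2)/\la$, $w_2=K_\mu(1/w_1)/\la$ by
holomorphic functions $w_j=O(1/\la)$. Neither vanishes identically, since one mean is nonzero
and $K_\mu,K_\nu$ are nonconstant. Take $a=1/w_1$ and $b=1/w_2$. Then
$\la\eta=K_\mu(a)K_\nu(b)$, and $AB/|\eta|^2=A|a|^2B|b|^2/|\la|^2\to0$.

(2) Let $\eta\notin\RR$. Then $a$ and $b$ are non-real. By \eqref{eq:basic}, $(\eta+A)a$ and
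$(\eta+B)b$ are real and nonzero. Their product $c$ satisfies
$$\frac c\la=\eta+A+B+\frac{AB}\eta,\qquad
\frac c{\la\eta}=1+\frac{A+B}\eta+\frac{AB}{\eta^2}.$$
The imaginary part of the first equation shows that $AB\ne|\eta|^2$, so the solution is
regular. The quotient of the two imaginary parts gives the equality in \eqref{eq:pick}. The
numerator there is positive, because $(A+B)|\eta|\ge2\sqrt{AB}\,|\eta|>2AB$.

Let $\eta\in\RR$. One of $a,b$ is non-real, say $a$. By \eqref{eq:basic} we have $\eta=-s$ with
$s=A$, and stability gives $B\le s$. So $s\in J_\mu$, $a\doteq a_\mu(s)$ and
$b\doteq a_\nu(s)$. If $s$ is not in the closure of $J_\mu\cap J_\nu$, then $a_\nu$ is real
near $s$, and Proposition~\ref{prop:one}(3) gives regularity.

(3) Suppose that $a_n\to\infty$ along a subsequence. Then $K_\nu(b_n)=\la_n/a_n\to0$. But
$b_n=\la_n/K_\mu(a_n)$ tends to the non-real point $\la/m_\mu$ if $m_\mu\ne0$, and to $\infty$
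if $m_\mu=0$. In both cases $K_\nu(b_n)$ has a nonzero limit. So $a_n$, and likewise $b_n$, is
bounded. Hence $A_n$ and $B_n$ are bounded away from $0$, and by stability they are bounded.
Since $a_nb_n=\la_n/\eta_n$ stays away from $0$, any limit point is a stable solution.

(4) By (2) we have $\eta\ne1$, so $a-K_\mu(a)=(1-\eta)a\ne0$. If $a$ is real, it follows that
$G_\mu$ is analytic and real near $a$. So $a-x$ is invertible in all cases, and so is $b-y$.
Put
$$X:=(1-\eta)a(a-x)^{-1}-1,\qquad Y:=(1-\eta)b(b-y)^{-1}-1 .$$
These elements are centered, and $\|X\|_2^2=A$, $\|Y\|_2^2=B$ by \eqref{eq:L2}. Multiplying out
gives
\begin{equation}\label{eq:factor}
(1-\eta)(\la-xy)=(a-x)(\eta-XY)(b-y).
\end{equation}
The spectral radius of $XY$ is $\sqrt{AB}<|\eta|$, and therefore
$$(\la-xy)^{-1}=\frac1{(1-\eta)\la}\sum_{n\ge0}\eta^{-n}(1+Y)(XY)^n(1+X).$$
By freeness the sum has trace $1$.
\end{proof}

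The points of $\CC^+$ with a regular solution form an open set. Let $U$ be its component that
contains all large $\la\in\CC^+$. There is no regular solution at a point of
$\partial U\cap\CC^+$.

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Suppose that $J_\mu$ meets $J_\nu$, and say $m_\mu\ne0$. The function $a_\mu$ cannot be purely
imaginary on an interval of $J_\mu$. Otherwise $\re K_\mu$ would vanish on a segment of
$i\RR_+$, hence on all of it, giving $m_\mu=0$. Choose $s\in J_\mu\cap J_\nu$ such that
$a=a_\mu(s)$ has $\re a\ne0$. For one of the two choices $b\doteq a_\nu(s)$, the point
$\la=-sab$ is non-real. The factorization \eqref{eq:factor} is valid for this pair, with
$\eta=-s$ and $A=B=s$. By \eqref{eq:circle}, $\la$ is in the spectrum of $xy$.

Now let $J_\mu\cap J_\nu=\emptyset$. The function $k:=\la\eta$ is holomorphic and has no zeros
on $U$. Since $\eta$ is nonconstant, \eqref{eq:pick} holds on a dense subset of $U$, and its
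equality extends to $U$ by continuity. In particular $\im k\le0$. By
Proposition~\ref{prop:two}(2), every stable solution at a point of $\CC^+$ is regular. By
Proposition~\ref{prop:two}(3), we must therefore have $k\to\infty$ at each point of
$\partial U\cap\CC^+$. So $1/k$, extended by zero, is continuous on $\CC^+$ and holomorphic off
its zero set. By Rad\'o's theorem it is holomorphic on $\CC^+$. It has nonnegative imaginary
part and is not identically zero, so it has no zeros. Thus $U=\CC^+$.

Proposition~\ref{prop:two}(4), applied to these solutions and their conjugates, shows that $xy$
has real spectrum, and that for large $\la$
$$\sum_{n\ge0}\ff((xy)^n)\la^{-n-1}=\frac1{\la-k(\la)}.$$
The moments are real because $\ff$ is a trace. Hence $k=K_\sigma$ for a probability measure
$\sigma$ with these moments.

It remains to show that $a_\sigma(s)\doteq\la$, where $\la:=-sa_\mu(s)a_\nu(s)$. Let first
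$\la\ne0$. If $s\in J_\mu\cup J_\nu$, then $\la$ is non-real, and uniqueness of the stable
solution gives $K_\sigma(\la)=-s\la$, as required. If $s$ is outside the closure of
$J_\mu\cup J_\nu$, then by Proposition~\ref{prop:one}(3) we have a regular solution at the real
point $\la$, with $A,B<s$. Extend it to $\la+i\ee$ and let $\ee\downarrow0$ in \eqref{eq:pick}.
This gives
$$A_\sigma(\la)=s-\frac{s(s-A)(s-B)}{s^2-AB}<s,\qquad K_\sigma(\la)=-s\la,$$
so $a_\sigma(s)=\la$. The remaining values of $s$ follow by continuity and
Proposition~\ref{prop:one}(2).
\end{proof}

\section{Case where both $S$-transforms are non-real}

We now assume the hypotheses of Theorem~\ref{thm:main}(2), and write
$\sigma=\mu\boxtimes\nu$ and $\eta_\sigma(\la)=K_\sigma(\la)/\la$. The functions $a_\mu$ and
$a_\nu$ need not be analytic, so we cannot simply continue the product formula from small $s$
into $J_\mu\cap J_\nu$. We reach this set through the domain $U$.

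Replacing $x$ by $-x$ turns $a_\mu$ into $-\bar a_\mu$ and $a_\sigma$ into $-\bar a_\sigma$,
and similarly for $y$. This affects neither the hypotheses nor the conclusions.

\begin{lemma}\label{lem:seed}
After possibly changing the signs of $x$ and $y$, there is a nonempty open interval
$L\subset J_\mu\cap J_\nu\cap J_\sigma$ on which
\begin{equation}\label{eq:seed}
a_\sigma(s)=-s\,a_\mu(s)a_\nu(s).
\end{equation}
\end{lemma}

\begin{proof}
The spectrum of $xy$ is not real, so $U\ne\CC^+$. Pick $\la_0\in\partial U\cap\CC^+$. By
Proposition~\ref{prop:two}(4) and the identity theorem, $\eta=\eta_\sigma$ on $U$. By
Proposition~\ref{prop:two}(3), each $\la\in\CC^+$ in the closure of $U$ has a stable solution
with $\eta=\eta_\sigma(\la)$. On $\partial U$ this solution is not regular. So
$\eta_\sigma$ is real on $\partial U\cap\CC^+$, and $\la_0=a_\sigma(s_0)$ for some $s_0>0$ in
the closure of $J_\mu\cap J_\nu$.

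By Proposition~\ref{prop:one}(1), $\eta_\sigma$ maps a neighborhood of $\la_0$ conformally onto
a disc about $-s_0$. The preimages of the upper and lower open half-discs avoid $\partial U$.
At least one of them meets $U$, and so lies in $U$. Hence $a_\sigma(s)$ is in the closure of
$U$ for all $s$ near $s_0$. By Proposition~\ref{prop:two}(2), for such $s$,
$$a_\sigma(s)=-sab\qquad\text{with}\quad a\doteq a_\mu(s),\quad b\doteq a_\nu(s).$$
Take an interval $L\subset J_\mu\cap J_\nu\cap J_\sigma$ of such $s$. One of the four choices
of conjugations occurs at uncountably many points of $L$, hence on all of $L$ by analyticity.
If $a_\nu$ is conjugated, change the sign of $x$; if $a_\mu$ is conjugated, change the sign of
$y$. In each case we obtain \eqref{eq:seed}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2a)]
Fix $s_0\in L$, and let $(s_1,s_0)$ be the largest interval ending at $s_0$ on which $a_\mu$,
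$a_\nu$ and $a_\sigma$ are all real analytic. On it \eqref{eq:seed} holds, and each of the
three functions is non-real outside a countable set. By Proposition~\ref{prop:one}(2), none of
them vanishes on $(0,s_0]$, and one of $a_\mu,a_\nu$ is real for all small $s$. So $s_1>0$, and
\eqref{eq:seed} also holds at $s_1$.

Suppose that $a_\mu(s_1)$ or $a_\nu(s_1)$ is non-real. By \eqref{eq:seed}, at least two of the
three functions are then non-real at $s_1$, and so are analytic near $s_1$. Solving
\eqref{eq:seed} for the third shows that it agrees, to the right of $s_1$, with a function
holomorphic near $s_1$. By Proposition~\ref{prop:one}(4) it is itself analytic near $s_1$. This
contradicts the choice of $s_1$. Hence $s_1\notin J_\mu\cup J_\nu$, and $-s_1/(1+s_1)$ is a
common threshold.
\end{proof}

For (2b) we continue \eqref{eq:seed} to complex $s$, and show that $a$ or $b$ must cross the
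real axis while $\eta$ is non-real. Such a crossing produces an analytic piece, as follows.

\begin{lemma}\label{lem:cross}
Let $g,h$ be holomorphic on a disc $D$, with $g$ nowhere zero and $h$ nowhere real. Suppose
that $g$ takes a real value, and that $K_\mu(g)=hg$ on a set with an accumulation point in
$\{\im g>0\}$. Then $\mu$ has an analytic piece.
\end{lemma}

\begin{proof}
The function $g$ is nonconstant, and the identity holds on a component $O$ of $\{\im g>0\}$.
There is a point $p\in\partial O\cap D$ with $g'(p)\ne0$. Indeed, otherwise $\partial O\cap D$
would be discrete and $O$ dense in $D$. Then $\im g\ge0$ would attain the value $0$, contrary
to the open mapping theorem.

In an upper half-disc about the real point $g(p)$ we now have
$K_\mu(\zeta)=\zeta\,h(g^{-1}(\zeta))$. So $K_\mu$, and with it $G_\mu$, continues analytically
from $\CC^+$ across $g(p)$, with a non-real value there. Stieltjes inversion gives the claim.
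\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2b)]
Assume that neither $\mu$ nor $\nu$ has an analytic piece. Put
$P(\la):=\la/\eta_\sigma(\la)$ and
$$W:=\{\la\in\CC^+:\ \eta_\sigma(\la)\in\CC^+,\ \arg\la<\arg\eta_\sigma(\la)\}.$$
Where $\eta_\sigma\in\CC^+$, the last condition says that $\im P<0$. Consider the triples
$(\la,a,b)\in(\CC^+)^3$ with
\begin{equation}\label{eq:triple}
\eta:=\eta_\sigma(\la)\in\CC^+,\quad ab=P(\la),\quad K_\mu(a)=\eta a,\quad K_\nu(b)=\eta b .
\end{equation}
For these $\im(\eta a)<0$, so $\arg\eta+\arg a+\arg b$ lies in $(\pi,3\pi)$ and equals
$2\pi+\arg\la$. That is,
\begin{equation}\label{eq:angles}
(\pi-\arg a)+(\pi-\arg b)=\arg\eta-\arg\la=-\arg P(\la).
\end{equation}
In particular $\la\in W$. If $\la$ stays in a compact subset of $\CC^+$, then $\eta$ stays away
from $0$, so $a$ and $b$ are bounded. Since $ab=P(\la)$, they also stay away from $0$.

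The triples form an analytic subset of $W\times\CC^+\times\CC^+$ with discrete fibers over $W$.
Its non-isolated points form an analytic subset $Z$ of pure dimension one. This set is not
empty: continue $a_\sigma,a_\mu,a_\nu$ from $L$ to nearby $s$ with $\im s<0$, and use
\eqref{eq:seed}. Let $W_0$ be a component of $W$ over which $Z$ has a point.

\emph{Step 1: $W_0$ has a boundary arc on which $\eta_\sigma$ is non-real.} On $W$ the harmonic
function $\theta:=\pi-\arg\eta_\sigma$ satisfies
$$0<\theta(\la)<\min(\arg\la,\pi-\arg\la).$$
The first upper bound is the inequality $\im K_\sigma<0$, which uses the positivity of
$\sigma$. The second is the definition of $W$. So $\theta$ tends to $0$ at the nonzero real
boundary points of $W_0$. It also tends to $0$ at boundary points in $\CC^+$ where
$\eta_\sigma$ is real, since such a value is negative by \eqref{eq:basic}. A bounded positive
harmonic function on $W_0$ cannot tend to $0$ at all boundary points other than $0$ and
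$\infty$, by Lindel\"of's maximum principle. Hence there is $\la_1\in\partial W_0\cap\CC^+$
with $\eta_\sigma(\la_1)\in\CC^+$, and necessarily $P(\la_1)>0$.

As in the proof of Lemma~\ref{lem:cross}, we can move $\la_1$ along $\partial W_0$ so that
$P'(\la_1)\ne0$. Choose a neighborhood $N$ of $\la_1$, relatively compact in
$\{\la\in\CC^+:\eta_\sigma(\la)\in\CC^+\}$, which $P$ maps conformally onto a disc about
$P(\la_1)$. Then $N^-:=N\cap\{\im P<0\}$ lies in $W_0$. On the arc
$\gamma:=N\cap\{\im P=0\}$ we have $P>0$.

\emph{Step 2: the projection $Z\to W$ is proper.} By the bounds above it suffices to show that
if points $(\la_n,a_n,b_n)\in Z$ converge to $(\la_*,a_*,b_*)$ with $\la_*\in W$, then $a_*$
and $b_*$ are non-real. Their product $P(\la_*)$ is non-real, so by symmetry we may assume
$b_*\in\CC^+$. Suppose that $a_*$ is real.

Near $(\la_*,b_*)$ the plane curve $K_\nu(b)=\eta_\sigma(\la)b$ has finitely many branches.
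Each has a Puiseux parametrization $\tau\mapsto(\la(\tau),b(\tau))$ by a small disc, with
$\tau=0$ corresponding to $(\la_*,b_*)$. On each disc put
$$g(\tau):=P(\la(\tau))/b(\tau),\qquad h(\tau):=\eta_\sigma(\la(\tau)).$$
Fix a large $n$. The point $(\la_n,a_n,b_n)$ is a limit of other triples \eqref{eq:triple}, and
each triple is determined by its $(\la,b)$. Infinitely many of them lie on the same branch. On
that branch $K_\mu(g)=hg$ holds on a set accumulating at a point where $g=a_n\in\CC^+$. As
$g(0)=a_*$ is real, Lemma~\ref{lem:cross} contradicts our assumption.

\emph{Step 3: reflection.} By Step 2, the part of $Z$ over $W_0$ is a branched covering of
$W_0$ of some finite degree $d\ge1$ (see \cite[Chapter~1]{C}). Let $a_1(\la),\dots,a_d(\la)$ be
the $a$-coordinates of the points over $\la$, with multiplicity. The coefficients of the
polynomial $\prod_j(\zeta-a_j(\la))$ are holomorphic on $W_0$. On $N^-$ the $a_j$ are bounded
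and stay away from $0$, and by \eqref{eq:angles} we have $\im a_j\to0$ as $\la$ approaches
$\gamma$. So the imaginary parts of the coefficients tend to $0$ there, and by Schwarz
reflection the coefficients extend holomorphically to $N$.

Outside a discrete subset of $N$, the roots of this monic polynomial are locally given by
holomorphic functions. Take such a root $g$ on a small disc about a point $\la_2\in\gamma$. On
the side of $N^-$ it takes values in $\CC^+$ and satisfies $K_\mu(g)=\eta_\sigma g$, while
$g(\la_2)$ is real and nonzero. Lemma~\ref{lem:cross} again contradicts our assumption.
\end{proof}

Theorem~\ref{thm:main} answers our question whenever (a) or (b) fails. Condition (b) fails for
two finitely supported measures, for example, and (a) is destroyed by a generic shift.

\begin{corollary}\label{cor:generic}
{\rm(1)} Suppose that $\mu$ and $\nu$ have no common threshold, or that neither has an analytic
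piece. Then $\mu\boxtimes\nu$ exists if and only if $I_\mu\cap I_\nu=\emptyset$ or both means
vanish.

{\rm(2)} For any $x,y$ as in Theorem~\ref{thm:main} and all $c$ outside a meager subset of
$\RR$, the element $(x+c)y$ has the moments of a probability measure on $\RR$ if and only if
its spectrum is real.
\end{corollary}

\begin{proof}
Only (2) needs an argument. First, $\nu$ has at most countably many thresholds. Indeed, let $O$
be the union of the intervals $(z-\ee,z)$ attached to them. Countably many of these intervals
cover $O$, so $O\setminus I_\nu$ is countable. A threshold outside $O$ is an endpoint of a
component of $O$.

Let $\mu_c$ be the distribution of $x+c$, and fix $s>0$. It now suffices to show that
$-s/(1+s)$ is a threshold of $\mu_c$ only for a nowhere dense set of $c$. The point
$\zeta(c):=a_{\mu_c}(s)-c$ is characterized by
$$\im\zeta\ge0,\qquad A_\mu(\zeta)\le s,\qquad s\zeta+K_\mu(\zeta)=-(1+s)c .$$
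It is injective in $c$, and continuous by \eqref{eq:basic} and uniqueness. Let $V$ be the open
set of $c$ with $\zeta(c)\notin\RR$. For $c\in V$ we have $s\in J_{\mu_c}$, so there is no
threshold at this point. If $c$ is outside the closure of $V$, then $A_\mu\le s$ on a real
neighborhood of $\zeta(c)$. There $\rho_\mu$ vanishes and $A_\mu=-K_\mu'$ is strictly convex,
so $A_\mu(\zeta(c))<s$. By the implicit function theorem $a_{\mu_c}$ is real near $s$, and
again there is no threshold. This leaves only the nowhere dense set $\partial V$.
\end{proof}

\section{Case where one mean is zero}

The centered factors in the examples of \cite{RS} are the semicircle law and the shifted free
Poisson law. For such factors the sign assumption made there on the second factor cannot be
weakened, however small the mass on the wrong side.

\begin{corollary}\label{cor:centered}
Let $x,y$ be as in Theorem~\ref{thm:main}, with $\ff(x)=0$ and $\mu(\{0\})=0$. Assume that
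$\mu$ is symmetric, or that $\int(c-t)^{-2}d\mu(t)=\infty$ for all $c\ne0$ in the interior of
the convex hull of $\supp\mu$. Then $\mu\boxtimes\nu$ exists if and only if
$$y\ge0,\qquad\text{or}\qquad y\le0,\qquad\text{or}\qquad\ff(y)=0 .$$
\end{corollary}

The integral condition holds if $\mu$ is supported on an interval and has a positive continuous
density in its interior.

\begin{proof}
We show that $I_\mu=(-1,0)$. Then $\mu$ has no threshold, and the claim follows from
Corollary~\ref{cor:generic}(1) and Proposition~\ref{prop:one}(5).

Suppose that $c=a_\mu(s)$ is real. If $c=0$, then $|K_\mu(i\ee)|\le s\ee$ by \eqref{eq:basic},
and so $\mu(\{0\})=\lim_{\ee\downarrow0}|\ee G_\mu(i\ee)|\ge1/(1+s)$. Thus $c\ne0$. If $\mu$ is
symmetric, then $-c$ has the defining properties of $a_\mu(s)$ as well, contrary to uniqueness.
In the other case, \eqref{eq:L2} and $c-K_\mu(c)=(1+s)c$ give $\int(c-t)^{-2}d\mu<\infty$. So
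$c$ is not in the interior of the convex hull of $\supp\mu$, whereas $0$ is. Hence
$K_\mu(c)=\int(c-t)^{-1}d\rho_\mu$ has the sign of $c$, contrary to $K_\mu(c)=-sc$.
\end{proof}

\section{Some examples}

We begin with two-point laws. Up to a dilation, an indefinite one gives mass $\cos^2\alpha$ to
$1$ and mass $\sin^2\alpha$ to $-\tan^2\beta$, where $\alpha,\beta\in(0,\pi/2)$. With
$\xi=(1-w)\sin^2\beta$ we have
$$1+\psi_\mu(w)=\frac{\cos^2\alpha\sin^2\beta}{\xi}+\frac{\sin^2\alpha\cos^2\beta}{1-\xi}.$$
So $\psi_\mu(w)=z$ is a quadratic equation, and its discriminant gives
$$I_\mu=\bigl(-\cos^2(\alpha-\beta),\,-\cos^2(\alpha+\beta)\bigr).$$
By Corollary~\ref{cor:generic}, two such laws have a convolution exactly when their intervals
are disjoint or both are centered. For instance, let $e,f$ be free projections with traces
$p,q\in(0,1)$. Then $(e-p)(2f-1)$ has the moments of a probability measure on $\RR$ if and only
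if
$$q=\tfrac12\qquad\text{or}\qquad 4p(1-p)+\sqrt{q(1-q)}\le\tfrac12 .$$
Thus Corollary~\ref{cor:centered} does not extend to every centered $\mu$.

Next let $x=m+s_1$ and $y=m'+s_2$, with $s_1,s_2$ free standard semicircular elements. The
non-real points are the points $\zeta=m+w+1/w$ with $w$ non-real and $|w|<1$, and
$\psi_\mu(1/\zeta)=w(m+w)$. Hence
$$I_\mu=(-1,-m^2/4),$$
which is empty for $|m|\ge2$. If $|m|,|m'|<2$, the two sets overlap, and
Theorem~\ref{thm:main}(2a) excludes $|m|\ne|m'|$. Up to signs, the only case left to decide is
$m=m'>0$.

We use the relation $C(zS(z))=z$, where $C$ is the series of free cumulants \cite{NS}. With
$z=w(m+w)$ we get $S_x(z)=1/(m+w)$, and $S_{xy}(z)=(m+w)^{-2}$ by \cite{V}. Putting
$g=w/(m+w)$ gives $C_{xy}(g)=m^2g/(1-g)^2$. So near $\infty$ the Cauchy transform $G$ of $xy$
is an inverse of
$$H(g)=\frac1g+\frac{m^2}{(1-g)^2}.$$
The critical points of this rational map are $g=1$ and the three roots of $(1-g)^3=2m^2g^2$.
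Note that the minimum of $(1-g)^3/g^2$ over $g<0$ is $27/4$.

If $m^2\ge27/8$, all critical points are real, so $G$ continues to $\CC^+$ by the monodromy
theorem. It takes no value in $\RR\cup\{\infty\}$ there, so $\im G<0$, and $G$ is the Cauchy
transform of a probability measure. If $m^2<27/8$, then $H$ is a diffeomorphism of
$(-\infty,0)$ onto itself, so $G$ continues with real values along $(-\infty,0)$. A probability
measure with this transform would live on $[0,\infty)$ and have an atom at $0$ of mass
$\lim_{g\to-\infty}gH(g)=1$. This is impossible, since its mean is $m^2$. This proves the
classification stated in the introduction.

For $27/8\le m^2=m'^2<4$, then, the convolution exists although the spectrum of $xy$ is not
real. (The appearance of complex eigenvalues at $m=2$ was observed in \cite{GJJN}.) The
two-point law with $\alpha=\beta$ and $\cos^2 2\alpha=m^2/4$ has the same set $I_\mu$, but has
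no convolution with itself. So no criterion covering all pairs can depend on $I_\mu$ and
$I_\nu$ alone.

Finally, the exceptional pairs form an infinite-dimensional family. Let $\sigma$ be given by
$$K(\zeta)=1+\int\frac{d\rho(t)}{\zeta-t},$$
where $\rho$ is any nonzero finite positive measure with compact support in $(-\infty,0]$. We
claim that for $0<r<1$ the series $S_\sigma^r$ is the $S$-transform of a compactly supported
probability measure $\mu_r$.

For $\zeta\in\CC^+$ we have $-\arg\zeta<\arg K(\zeta)<0$. Given $\la\in\CC^+$, put
$\Omega_0=\la$ and $\Omega_{n+1}=\la K(\Omega_n)^{1-r}$. By induction
$0<\arg\Omega_n\le\arg\la$, so the holomorphic functions $K(\Omega_n)^r$ map $\CC^+$ to the
lower half-plane. For large $|\la|$ the iteration is a contraction of the disc
$|\Omega-\la|\le|\la|/2$. It converges to some $\Omega$, and $k=K(\Omega)^r$ is a real power
series in $1/\la$. By Montel's theorem $k$ extends to $\CC^+$ with $\im k\le0$, so
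$k=K_{\mu_r}$ for a probability measure $\mu_r$. Since $k/\la=K(\Omega)/\Omega$, the numbers
$\psi_{\mu_r}(1/\la)$ and $\psi_\sigma(1/\Omega)$ have a common value $z$. At this point
$S_{\mu_r}(z)=1/k$ and $S_\sigma(z)=1/K(\Omega)$, which proves the claim.

In particular $\sigma=\mu_{1/2}\boxtimes\mu_{1/2}$. If $\sigma$ has mass on the negative axis,
then $\mu_{1/2}$, which has mean $1$, is indefinite. For $\rho=2\delta_0$ we get
$\sigma=\frac23\delta_2+\frac13\delta_{-1}$. So there are free, identically distributed
selfadjoint $x$ and $y$ whose product has non-real spectrum and yet has the moments of this
two-point law.

\end{document}
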